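# The Computational Cost of Observational Noise in the Linear Model of Coregionalization

Claude

*Autonomous unpublished manuscript*

## Abstract

The likelihood of a $p$-variate linear model of coregionalization (LMC) observed at $n$ locations can be evaluated from $p$ factorizations of $n\times n$ matrices. This simplification breaks down once observational noise is added. We determine how many $n\times n$ products, inverses, Cholesky factorizations and matrix functions the noisy likelihood requires: the answer is $p^{2-o(1)}$. A block Lanczos recursion uses $O(p^2)$ such operations, hence $O(p^2n^3)$ flops when $p\le n$. Conversely, for almost every coregionalization matrix, no program built from these operations saves a fixed power of $p$, even if it is tailored to the parameter value and all additions are free. The lower bound assumes no complexity conjecture. It holds for exponential correlations in the plane, for triangular coregionalization matrices, and with only two distinct ranges. It also holds for the sparse LMC with a mask drawn from its prior. The proof locates a cyclic tensor inside the log-determinant and applies the recent Euclidean pricing theorem to it.

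## 1 Introduction

A Gaussian model for $p$ variables at $n$ locations has a covariance matrix whose factorization takes $O(p^3n^3)$ flops. Alie, Stephens and Schmidt (2024) emphasize that the LMC escapes this cost, since its density only involves $p$ matrices of size $n\times n$. They also point out the limit of this property. When independent measurement errors are added, they find no simple way around the full $np\times np$ matrix. They therefore sample the latent field, and accept the autocorrelation that this creates in the Markov chain.

Exact shortcuts for the noisy model are known under restrictions. Two eigendecompositions suffice when the covariance is a sum of two Kronecker products (Rakitsch et al., 2013), but Maddox et al. (2021) report knowing no analogue for longer sums. Bruinsma et al. (2020) obtain linear cost from an orthogonal coregionalization matrix, and Truffinet et al. (2023) characterize the noise structures under which the latent processes decouple. Otherwise one generally turns to approximations such as that of Feinberg et al. (2017). These results show when one particular factorization works. They leave open whether some other identity could make the general model linear in $p$.

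We prove that no such identity exists among computations on whole $n\times n$ matrices, and we find the correct exponent, which is 2. Neither triangularity, nor having only two ranges, nor the sparsity prior of Alie et al. lowers it.

The upper bound combines the block Lanczos recursion (see O'Leary, 1980) with a random block scaling of the kind used by Eberly et al. (2007). The main contribution is the lower bound. Its external input is the Euclidean pricing theorem of OpenAI (2026b), which Raz (2026) used to prove exponential lower bounds for noncommutative circuits. From those works we borrow the placement of indices on a circle and the displacement of auxiliary points. The three-part decomposition with a shared gate label is adapted from Zhu and Ren (2026), and refines that of Hrubeš, Wigderson and Yehudayoff (2011). Those papers treat hard polynomials, for which a constant factor can be lost in the exponent. Our function is computable in polynomial time and no such loss is affordable. The new ingredient is a tensor that fits inside the LMC determinant and for which the pricing argument is sharp.

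Section 2 defines the cost and gives both bounds. Section 3 treats the sparse LMC. Proofs are in the appendices, and $\lg$ denotes the logarithm in base 2.

## 2 The Collapsed LMC

### 2.1 Separable and Decoupled Specifications

Let $y(s)=Aw(s)+\epsilon(s)$, where $A=(a_1,\dots,a_p)$ is $p\times p$. The independent processes $w_j$ have correlation $\exp(-\varphi_j|s-s'|)$ on $\mathbb R^2$, and the white noise $\epsilon$ has a positive diagonal covariance $D$. With the observations ordered by component, their covariance is

$$
\Sigma=\sum_{j=1}^p a_ja_j^\top\otimes R_j+D\otimes I_n, \tag{1}
$$

where $R_j$ is the correlation matrix of $w_j$. Write $\theta=(A,D,\varphi)$.

When $p\ll n$, computing time is dominated by the operations that are cubic in $n$. We count only those. We also charge only for $\log\det\Sigma$, which is what the likelihood amounts to at $y=0$.

**Definition 1 (Block Program).** Fix $\theta$ and $n$. A block program is a finite sequence of instructions starting from $I_n,R_1,\dots,R_p$. Its constants are real numbers that may depend arbitrarily on $\theta$ and $n$.

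- The *free* instructions are transposition, linear combination of matrices, the scalar $\operatorname{tr}(UV)$, and analytic functions of scalars. Computed scalars may serve as coefficients.
- The *charged* instructions are a product $UV$, the Cholesky factor of (the symmetric part of) $U$, and any matrix function $f(U)$, such as $U^{-1}$, $U^{1/2}$ or $\log U$.

On the input $R_1=\dots=R_p=I_n$, every matrix is a multiple of $I_n$, and we require every instruction to be analytic there. The program is *correct* if it outputs $\log\det\Sigma$ for all sufficiently large dilations of any $n$ distinct locations. We write $L(\theta,n)$ for the least number of charged instructions in a correct program.

This weak notion of correctness only strengthens the lower bounds. The usual exact methods fit the definition. Without noise the cost is at most $p$. With noise and $A$ invertible,

$$
\det\Sigma=\det(A)^{2n}\det\{\operatorname{diag}(R_1,\dots,R_p)+S\otimes I_n\},\qquad S=A^{-1}DA^{-\top}.
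$$

If $S$ is diagonal, which is the condition of Truffinet et al., the cost is again at most $p$. In the separable case $R_j=R$, the single function $f(R)=\sum_j\log(R+\sigma_jI_n)$ suffices, where the $\sigma_j$ are the eigenvalues of $S$. For general $\theta$, block Cholesky factorization costs $O(p^3)$. Fast matrix multiplication on the blocks gives $p^{\omega+o(1)}$, with $\omega\le9/4$ (OpenAI, 2026a).

### 2.2 Non-Separable LMC

By (1), multiplying $\Sigma$ into an $np\times n$ matrix takes only $p$ charged products. The following procedure needs $O(p)$ such multiplications.

**Algorithm 1.**

1. Draw $\lambda_j,e_j$, $j=1,\dots,p$, independently and uniformly from $(1,2)$. Set $\Lambda=\operatorname{diag}(\lambda)\otimes I_n$ and $F=\Lambda\Sigma$.
2. For each $G\in\{\Sigma,\Lambda^{-1}\}$, start from $Q_0=e\otimes I_n$ and compute $\Gamma_i^G=\Gamma_i=Q_i^\top GQ_i$ for $i=0,\dots,p-1$, using
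$$
Q_{i+1}=FQ_i-Q_i\Gamma_i^{-1}(Q_i^\top GFQ_i)-Q_{i-1}\Gamma_{i-1}^{-1}\Gamma_i .
$$
The last term is omitted when $i=0$.
3. Return $\sum_i(\log\det\Gamma_i^{\Sigma}-\log\det\Gamma_i^{\Lambda^{-1}})-n\sum_j\log\lambda_j$. From the pass $G=\Sigma$, also return $\sum_i(Q_i^\top y)^\top\Gamma_i^{-1}(Q_i^\top y)$.

**Proposition 1 (Quadratic Cost Suffices).** *For every input, with probability one, Algorithm 1 returns $\log\det\Sigma$ and $y^\top\Sigma^{-1}y$. It uses $O(p^2n^3+p^3n^2)$ flops and $O(pn^2+p^2)$ memory, also when observations are missing. Moreover, $L(\theta,n)=O(p^2)$ uniformly in $\theta$ and $n$.*

The proof is in Appendix A. Our main result says that this exponent is optimal. Call $\varphi$ *generic* if its distinct values are linearly independent over $\mathbb Q$. Almost every choice of those values has this property.

**Proposition 2 (Quadratic Cost Is Necessary).** *There is an absolute constant $p_0$ such that the following holds for $p\ge p_0$, $n\ge(\lg p)^2$ and every $D$. Let $\varphi$ be generic. Suppose the latent processes can be divided into two groups, each of size at least $p/3$, that have no range in common. Then, for every $A$ outside a proper algebraic subset of $\mathbb R^{p\times p}$,*

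$$
L(\theta,n)\ \ge\ p^2\,2^{-(\lg p)^{2/3}}. \tag{2}
$$

*The same holds within the space of lower triangular matrices.*

The hypothesis covers $p$ distinct ranges, so (2) holds with probability one under any prior that has a density. It also covers two ranges, each shared by half of the processes. Passing from one range to two thus raises the cost from one operation to $p^{2-o(1)}$.

The proof, in Appendices B to D, rests on the following picture. The log-determinant is a sum over closed walks among the latent processes. An arc of a closed walk has two ends, so a direct computation keeps track of $p^2$ pairs of indices. A program might hope to do better by cutting the walks at many different places and arranging cancellations. We show that this cannot save a fixed power of $p$.

## 3 Sparse LMC

Alie et al. restrict the support of $A$ by a binary mask $M$. With their choice of hyperparameter, its prior is

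$$
P(M)\propto(1/p)^{\sum m_{ij}}(1-1/p)^{p^2-\sum m_{ij}} \tag{3}
$$

on the masks that allow $A$ to be invertible. Such a mask has fewer than $2p$ nonzero entries on average (Appendix E), so one might expect it to restore linear cost.

View $M$ as a bipartite graph between rows and columns. Up to sign and the factor $\prod_j\det R_j$, the determinant of $\Sigma$ is that of

$$
\begin{pmatrix}\operatorname{diag}(R_j^{-1})&A^\top\otimes I_n\\ A\otimes I_n&-D\otimes I_n\end{pmatrix}.
$$

If the graph has treewidth $w$, sparse block elimination therefore costs $O(pw^2)$. The prior, however, produces masks for which no program is substantially cheaper than Algorithm 1.

**Proposition 3 (The Sparse LMC).** *Let $\varphi_1,\dots,\varphi_p$ be linearly independent over $\mathbb Q$, and let $n\ge(\lg p)^2$.*

1. *Let $c>0$ and $p\ge p_0(c)$. If $M$ has treewidth at least $cp$, then (2) holds for every $D$ and almost every $A$ supported on $M$.*
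2. *There is $c>0$ such that, for large $p$, a mask drawn from (3) has treewidth at least $cp$ with probability at least $1-e^{-cp}$.*

The proof is in Appendix E. In particular, the quadratic cost arises even when the model has only $O(p)$ parameters.

## 4 Discussion

Integrating the latent field out of a noisy LMC raises the exponent of $p$ from 1 to 2. To keep linear cost with whole-matrix operations, one must give up either a general $A$ or the exact collapsed determinant. This supports sampling the latent field, as Alie et al. do, or using methods that avoid normalizing constants (Murray, Ghahramani and MacKay, 2006). It also suggests that a sparsity prior meant to save computation should penalize treewidth.

The lower bounds concern block programs. They do not apply to algorithms that work on individual entries or exploit the arrangement of the locations. They are also asymptotic, and the subpolynomial factor in (2) is substantial at moderate $p$. Algorithm 1 is analyzed in exact arithmetic and, like other Lanczos recursions, can lose orthogonality in floating point.

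Our proof only uses the Taylor expansion of $\log\det\Sigma$ about $R_j=I_n$ up to order $(\lg p)^2$. It therefore also covers approximations that are exact to that order. Whether a fixed numerical tolerance permits linear cost remains open.

## Appendix A: Proof of Proposition 1

Let $B=(Q_0,FQ_0,\dots,F^{p-1}Q_0)$. We claim that $\det B$ is a nonzero polynomial in $(\lambda,e)$ for every positive definite $\Sigma$. For $p=1$ it equals $e_1^n$.

For $p>1$, use primes to denote deletion of the first block. At $\lambda_1=0$, the first block row of $B$ is $(e_1I_n,0,\dots,0)$. Hence

$$
\det B=e_1^n\det(E,F'E,\dots,F'^{\,p-2}E),
$$

where $E$ consists of the last $p-1$ blocks of $FQ_0$. At $e_1=0$ we have $E=F'Q_0'$, and the second factor becomes $\det F'\det B'$. This is a nonzero polynomial by induction, which proves the claim. Thus $B$ is almost surely invertible.

For both choices of $G$, the matrix $GF$ is symmetric. Suppose $Q_0,\dots,Q_i$ are mutually $G$-orthogonal. Then $Q_j^\top GFQ_i=(FQ_j)^\top GQ_i$ vanishes for $j<i-1$ and equals $\Gamma_i$ for $j=i-1$. So $Q_{i+1}$ is $G$-orthogonal to its predecessors. Each $Q_i$ is $F^iQ_0$ plus right multiples of earlier block columns of $B$. It has full column rank, so $\Gamma_i$ is positive definite.

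The matrix $Q=(Q_0,\dots,Q_{p-1})$ satisfies $\det Q=\det B$ and $Q^\top GQ=\operatorname{diag}(\Gamma_i)$. Therefore

$$
\prod_i\det\Gamma_i^G=(\det B)^2\det G,\qquad G^{-1}=\sum_iQ_i\Gamma_i^{-1}Q_i^\top,
$$

which justifies step 3.

Each of the $2p$ iterations uses $O(p)$ charged instructions and $O(p^2n^2)$ other flops, and stores $O(1)$ block columns. For almost every $(\lambda,e)$, the matrix $B$ is invertible at and near $R_j=I_n$, so the program is correct in the sense of Definition 1. If observations are missing, let $\Pi$ be the diagonal projection onto the observed coordinates, and run the algorithm on $\Pi\Sigma\Pi+I-\Pi$ and $\Pi y$. ∎

## Appendix B: The Structure of Block Programs

**Lemma 1.** *If $\varphi$ is generic, a correct program outputs $\log\det\Sigma$ for all correlation matrices near $I_n$ such that $R_i=R_j$ whenever $\varphi_i=\varphi_j$.*

*Proof.* Let $\psi_1,\psi_2,\dots$ be the distinct ranges. The error of the program is a convergent power series $\sum_\alpha g_\alpha x^\alpha$ in the off-diagonal entries $x_{c,ab}$, $a<b$, of the corresponding matrices.

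Choose locations for which the numbers $\mu_{c,ab}=\psi_c|s_a-s_b|$ are linearly independent over $\mathbb Q$. To see that they exist, note that a nontrivial rational relation reads $\sum_{a<b}\gamma_{ab}|s_a-s_b|=0$ with some $\gamma_{ab}\ne0$. The left side is analytic on the connected set of distinct configurations. It is not identically zero, because it is not differentiable where only $s_a$ and $s_b$ coincide. So each of these countably many relations holds on a null set.

Correctness gives $\sum_\alpha g_\alpha e^{-t\langle\alpha,\mu\rangle}=0$ for all large $t$. The exponents are distinct, and finitely many lie below any bound. A nonzero term with the least exponent would dominate as $t\to\infty$, so every $g_\alpha$ vanishes. ∎

Let $3\le d\le n$ and identify the first $d$ locations with the cycle $\mathbb Z_d$. *Position* $t$ is the edge $\{t-1,t\}$, and each position has its own variables. With $E_{ab}$ the matrix units, we use the inputs

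$$
R_j=I_n+X_j,\qquad X_j=\sum_{t\in\mathbb Z_d}x_{t,j}(E_{t-1,t}+E_{t,t-1}). \tag{4}
$$

Here $x_{t,j}$ is zero or a variable of position $t$, and $x_{t,i}=x_{t,j}$ whenever $\varphi_i=\varphi_j$.

In every power series, discard the monomials that use some position twice. The *$J$-part* of a series collects the monomials whose set of positions is $J$. It is a multilinear form, which we also regard as a tensor. The *full part* is the case $J=\mathbb Z_d$.

Put

$$
H=A^\top(AA^\top+D)^{-1}A=I-(I+A^\top D^{-1}A)^{-1}. \tag{5}
$$

Sylvester's determinant identity and the logarithmic series give

$$
\log\det\Sigma=n\log\det(AA^\top+D)+\sum_{m\ge1}\frac{(-1)^{m-1}}m\sum_{j_1,\dots,j_m}H_{j_1j_2}\cdots H_{j_mj_1}\operatorname{tr}(X_{j_1}\cdots X_{j_m}).
$$

Exactly $2d$ closed walks use each position once. Since $H$ is symmetric, the full part of $\log\det\Sigma$ is $2(-1)^{d-1}\Theta_H$, where

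$$
\Theta_H=\sum_{j_1,\dots,j_d}\ \prod_{t\in\mathbb Z_d}H_{j_tj_{t+1}}\,x_{t,j_t}. \tag{6}
$$

For distinct $a,b\in\mathbb Z_d$, the *arc* $[a,b]$ consists of positions $a+1,\dots,b$. For a matrix $U$, let $U[a,b]$ be the $[a,b]$-part of its entry $U_{ab}$.

**Lemma 2.** *For a program of cost at most $L\ge1$, there are a set $\mathcal U$ of matrices and a set $\mathcal P\subset\mathcal U^2$ of at most $2dL$ pairs with the following properties.*

1. *If $Y\in\mathcal U$ and $[a,c]$ has at least two positions, then $Y[a,c]$ is a linear combination of forms $U[a,b]\,V[b,c]$ with $(U,V)\in\mathcal P$ and $b$ interior to $[a,c]$.*
2. *The full part of the output is a linear combination of forms $U[a,b]\,V[b,a]$ with $U,V\in\mathcal U$.*

*Proof.* If $U$ has constant term $uI_n$, then $(U-uI_n)^{d+1}$ is discarded entirely. We may thus replace each matrix function by its Taylor polynomial, computed with at most $d$ products. Let $\mathcal U$ contain all the resulting matrices and their transposes. Put $(U,V)$ and $(V^\top,U^\top)$ in $\mathcal P$ for each product $UV$, and $(C,C^\top)$ for each Cholesky factor $C$.

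Conjugating the inputs by a diagonal sign matrix conjugates every computed matrix and fixes every scalar. Hence $U_{ab}$ can have a nonzero $J$-part only if the vertices of odd degree in $J$ form the set $\{a\}\triangle\{b\}$. Off the diagonal, $J$ must be one of the two arcs joining $a$ and $b$. Diagonal entries and scalars have only a constant part and a full part. If $U,V$ have constant terms $uI_n,vI_n$, it follows that

$$
(UV)[a,c]=u\,V[a,c]+v\,U[a,c]+\sum_{b\text{ interior}}U[a,b]\,V[b,c]. \tag{7}
$$

We prove (1) by induction along the program, treating each matrix together with its transpose. It is trivial for inputs and linear combinations, and (7) handles products. For $U=CC^\top$, equation (7) expresses $\sqrt u\,(C[a,c]+C^\top[a,c])$ in the required form, and one of these two terms vanishes by triangularity.

For (2), the full part of $(UV)_{aa}$ is that of $uV_{aa}+vU_{aa}$, plus, when $a\in\mathbb Z_d$,

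$$
\sum_{b\ne a}\big(U[a,b]\,V[b,a]+V^\top[a,b]\,U^\top[b,a]\big).
$$

This handles products and traces. Solving it for $C_{aa}$ handles Cholesky factors. The remaining free instructions act linearly on full parts. By induction, the full parts of all diagonal entries and scalars lie in the stated span. ∎

## Appendix C: Euclidean Prices

A *placed tensor* is a real array, each index of which is assigned a point of $\mathbb R^2$. Several indices may share a point. These points are unrelated to the spatial locations. For finite $S\subset\mathbb R^2$ and a standard Gaussian vector $g$, let

$$
\delta(S)=\sqrt{2\pi}\,\mathbb E\max_{z\in S}\langle g,z\rangle .
$$

This is the distance for two points and half the perimeter for three. It is at most $\pi$ when $S$ lies on the unit circle.

We use the following result of OpenAI (2026b), as stated in Raz (2026, Definition 4.6 and Theorem 2). Property (P5) also rests on Christandl et al. (2025).

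**Theorem (Euclidean Pricing).** *There is a function $h$ from placed tensors to $[-\infty,\infty)$ with these properties.*

- **(P1)** *For tensors on disjoint sets of indices, $h(T\otimes T')=h(T)+h(T')$.*
- **(P2)** *Applying a linear map at each point, jointly to the indices placed there, does not increase $h$. Indices of dimension one can be added or removed without changing $h$.*
- **(P3)** *The shared label $\sum_{i=1}^r e_i\otimes\dots\otimes e_i$, with one index at each point of $S$, has price $\delta(S)\lg r$.*
- **(P4)** *If $T_1,\dots,T_m$ have the same format and the same placement on $S$, then $h(\sum_iT_i)\le\max_ih(T_i)+\delta(S)\lg m$.*
- **(P5)** *For a fixed format and placement, each set $\{T:h(T)\le\beta\}$ is Zariski closed.*

Let $k$ be large, $N=\lceil k^{6/5}\rceil$ and $d=4N+7$. Give position $t$ two variables $\xi_{t,0},\xi_{t,1}$, and label positions $1,\dots,d$ by the pattern

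$$
1\,1\,1\,0\,1\,1\,0\,(\ast\,0)^{2N}. \tag{8}
$$

Let $\Psi_H$ be the tensor obtained from $\Theta_H$ by fixing the index at each unstarred position to its label. It has one binary index per star, and its entries are polynomials in $H$.

Number the stars cyclically by $\mathbb Z_{2N}$. For $i\in\mathbb Z_N$, *wire* $i$ opens at star $2i$ and closes at star $2i+2k-1$. Each star lies on exactly one wire, and $k$ or $k-1$ wires are open at each location. Let $W$ be the tensor with entry 1 when the two ends of every wire carry the same bit, and 0 otherwise.

Write $u(s)=(\cos(\pi s/N),\sin(\pi s/N))$. Place the opening end of wire $i$ at $u(2i)$ and its closing end at $-u(2i)$. Every wire is then a diameter of the unit circle, so (P1) and (P3) give

$$
h(W)=2N. \tag{9}
$$

The purpose of this placement is that the wires open at any one location are nearly parallel.

**Lemma 3.** *There is an absolute constant $C$ such that, for each large $k$, some $\beta_k<2N$ has the following property. If $\varphi$ is generic, $n\ge d$ and*

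$$
L(\theta,n)\le L_k:=\big\lfloor2^{\,2k-Ck^{3/5}\sqrt{\lg k}}\big\rfloor,
$$

*then $h(\Psi_H)\le\beta_k$.*

*Proof.* **Decomposition.** Call three distinct locations $a,b,c$, in cyclic order, *central* if each of $[a,b]$, $[b,c]$, $[c,a]$ has at most $N$ stars. Let $\mathcal M$ be the span of the forms $U[a,b]\,V[b,c]\,Z$, where $(a,b,c)$ is central, $(U,V)\in\mathcal P$, and $Z$ is any multilinear form on $[c,a]$.

We claim that $Y[a,c]\,Z\in\mathcal M$ whenever $Y\in\mathcal U$ and $[a,c]$ has at least $N$ stars. Use induction on the length of the arc, and expand $Y[a,c]$ by Lemma 2(1). If one of the two sub-arcs in a term has at least $N$ stars, absorb the other factor into $Z$ and apply the induction hypothesis. Otherwise the triple is central. This proves the claim.

One of two complementary arcs always has at least $N$ stars. So Lemmas 1 and 2(2) give $\Theta_H\in\mathcal M$. Collect the terms with the same triple and pair, and fix the unstarred indices. This yields

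$$
\Psi_H=\sum_{(a,b,c)\text{ central}}T_{abc}, \tag{10}
$$

with at most $d^3$ terms. Each $T_{abc}$ is a sum of $r=2dL_k$ products of three tensors, one on the stars of each arc.

**The price of one term.** Let $v_s$ be the point assigned to star $s$. Choose points $z_1,z_2,z_3$ for the arcs $[a,b],[b,c],[c,a]$, and let $z(s)$ be the point of the arc containing $s$. Take a shared label of size $r$ on $z_1,z_2,z_3$ and, for each $s$, a binary shared label on $z(s),v_s$.

At each $z_i$, apply the linear functional that reads the $r$-valued label and the bits of its arc, and returns the corresponding entry of its factor. The result is $T_{abc}$. By (P1) to (P3),

$$
h(T_{abc})\le\sum_s\|v_s-z(s)\|+\delta(\{z_1,z_2,z_3\})\lg r. \tag{11}
$$

This also holds if some points coincide, since a label can be copied locally.

**Choice of the points.** For a location $a$, let $s(a)$ be the last star before it. The wires open at $a$ are those with $2i\in\{s(a)-2k+2,\dots,s(a)\}$. Let $F_a$ be the sum of $u(2i)$ over these wires, and let $\tau_a=u(s(a)-k+1)$. There are at least $k-1$ summands, each within angle $\pi k/N$ of $\tau_a$. Hence

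$$
\langle F_a,\tau_a\rangle\ge\kappa:=(k-1)\cos(\pi k/N).
$$

Passing star $s$ changes $F$ by $v_s$. The points of the stars in $[a,b]$ therefore sum to $F_b-F_a$.

For a central triple, the three successive angles between $\tau_a,\tau_b,\tau_c$ are at most $\pi$ and sum to $2\pi$. So $\alpha_a\tau_a+\alpha_b\tau_b+\alpha_c\tau_c=0$ for some nonnegative weights with sum one. Let $\varepsilon=\sqrt{(\lg d)/N}$. We may then choose $z_1=0$ and

$$
z_1-z_2=\varepsilon\alpha_b\tau_b,\qquad z_2-z_3=\varepsilon\alpha_c\tau_c,\qquad z_3-z_1=\varepsilon\alpha_a\tau_a .
$$

This triangle has perimeter $\varepsilon$, each $\|z_i\|$ is at most $\varepsilon$, and

$$
\sum_s\langle v_s,z(s)\rangle=\langle F_b,z_1-z_2\rangle+\langle F_c,z_2-z_3\rangle+\langle F_a,z_3-z_1\rangle\ge\varepsilon\kappa .
$$

For a unit vector $v$ we have $\|v-z\|\le1-\langle v,z\rangle+\|z\|^2/2$. Thus (11) gives

$$
h(T_{abc})\le2N-\varepsilon\kappa+N\varepsilon^2+\tfrac\varepsilon2\lg r .
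$$

**Summation.** By (P4), the sum (10) adds at most $3\pi\lg d$. Since $1+3\pi<11$,

$$
h(\Psi_H)\le\beta_k:=2N-\varepsilon\Big(\kappa-\tfrac12\lg(2dL_k)-11\sqrt{N\lg d}\Big).
$$

We have $\kappa=k-O(k^{3/5})$ and $\sqrt{N\lg d}=O(k^{3/5}\sqrt{\lg k})$. The bracket is therefore positive when $C$ is large enough. ∎

## Appendix D: Proof of Proposition 2

We realize $W$ by a graph $\mathcal G$ with $d$ layers. A vertex in layer $t$ records a bit for each wire open just before position $t$, together with a *letter* in $\{0,1\}$. At an unstarred position the letter is prescribed by (8). At a closing star it is the bit of the closing wire, and at an opening star it is free.

Reading the letter determines the bits of the wires open just after position $t$. Join the vertex to those vertices of layer $t+1$ that record these bits. There are at most $2^{k+1}d$ vertices, each with at most two forward edges. The cycles that pass once through every layer correspond bijectively to assignments of bits to the wires. Their letters at the stars run through the support of $W$.

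Take $k$ maximal with $2^{k+1}d\le p/3$, so that $k=\lg p-O(\lg\lg p)$. For large $p$ we have $d\le(\lg p)^2\le n$, and $L_k$ exceeds the right side of (2).

Call the two groups of latent processes 0 and 1. In (4), set $x_{t,j}=\xi_{t,c}$ for all $j$ in group $c$. Assign the vertices with letter $c$ to distinct members of group $c$, and let $K$ be the adjacency matrix of $\mathcal G$, padded with zeros.

We claim that $\Psi_K=W$. By (6), the coefficient of a word in $\Theta_K$ counts the closed walks of length $d$ in $\mathcal G$ that read this word. Since $d$ is odd and each step moves to an adjacent layer, such a walk goes once around the layers without reversing. It thus reads a rotation or reflection of a word that fits (8).

Every word fitting (8) has exactly one run of three ones and one run of two ones, at positions $\{1,2,3\}$ and $\{5,6\}$. Only the identity symmetry of the cycle preserves both sets. So a walk whose own word fits (8) visits layer $t$ at step $t$, and the claim follows.

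Fix $D$. By (5) and (P5), the set

$$
\mathcal A=\{A:h(\Psi_{H(A)})\le\beta_k\}
$$

is algebraic. By Lemma 3 it contains every $A$ that violates (2).

Suppose it contained all lower triangular matrices. For these, $A^\top D^{-1}A$ takes every positive definite value, so $H(A)$ covers the open set $0\prec H\prec I$. By (P5), we would then have $h(\Psi_H)\le\beta_k$ for every symmetric $H$. Taking $H=K$ contradicts (9). So $\mathcal A$ is proper, both in the full space and within the triangular one. ∎

## Appendix E: Proof of Proposition 3

**Part 1.** A graph is an *$\eta$-expander* if every set $S$ of at most half its vertices has at least $\eta|S|$ neighbors outside $S$. We use two known facts.

- If a graph on $m$ vertices has no $\eta$-expander subgraph on more than $b$ vertices, its treewidth is at most $2b+2\eta m$ (Böttcher et al., 2010).
- For each $\eta>0$ there is $\zeta>0$ such that every large $\eta$-expander on $m$ vertices contains, as a minor, every graph with at most $\zeta m/\log m$ vertices and edges (Krivelevich and Nenadov; see Krivelevich, 2019).

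With $\eta=c/8$, the mask contains an $\eta$-expander on at least $cp/4$ vertices. For some $k=\lg p-O_c(\lg\lg p)$, it therefore has as a minor the graph $\mathcal G$ with a pendant edge added at each vertex. Contract the pendant edges. We obtain disjoint trees $B_v$ in the mask, one for each vertex $v$ of $\mathcal G$, and an edge joining $B_u$ to $B_v$ for each edge $uv$. Each tree has at least two vertices, so it contains a column $j(v)$.

The ranges are distinct, so in (4) we may set $x_{t,j(v)}=\xi_{t,\ell}$ when $v$ lies in layer $t$ and has letter $\ell$, and set all other $x_{t,j}$ to zero. Rescaling rows, we may assume $D=I$. By (5), $I-H$ is the upper left block of the inverse of

$$
\Omega(A)=\begin{pmatrix}I&A^\top\\A&-I\end{pmatrix}.
$$

Every principal submatrix of $\Omega(A)$ has the same form and is invertible.

Let $A_0$ have ones on the tree edges and zeros elsewhere, and put $G=\Omega(A_0)^{-1}$. Entries of $G$ between different components of this forest vanish. Within a tree, the cofactor formula and uniqueness of paths show that $G_{\alpha\beta}\det\Omega(A_0)$ is, up to sign, the principal minor obtained by deleting the path from $\alpha$ to $\beta$. So these entries are nonzero.

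For each edge $uv$ of $\mathcal G$, take its joining edge $\alpha\beta$, with $\alpha\in B_u$ and $\beta\in B_v$, and give it the weight $(G_{j(u)\alpha}G_{\beta j(v)})^{-1}$. These weights form a matrix $A_1$. Expanding the inverse at $A=A_0+\rho A_1$ gives, for $u\ne v$,

$$
H_{j(u)j(v)}=\rho\,\mathbf 1\{uv\text{ is an edge of }\mathcal G\}+O(\rho^2).
$$

Only entries between consecutive layers enter (6). Hence $\rho^{-d}\Psi_H\to W$ as $\rho\to0$.

If $h(\Psi_{H(A)})\le\beta_k$ held for every $A$ supported on $M$, then (P2) and (P5) would give $h(W)\le\beta_k$, contradicting (9). The inequality thus defines a proper algebraic subset of these matrices. Lemma 3 gives (2) outside it.

**Part 2.** A mask is admissible exactly when its permanent is positive. Let $P^*$ be the law obtained by planting a uniformly random permutation and including each other entry independently with probability $1/p$. Then $P^*(M)\propto\operatorname{per}(M)P(M)$, so

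$$
P(M)=\frac{P^*(M)/\operatorname{per}(M)}{\mathbb E^*[1/\operatorname{per}]}\le\frac{P^*(M)}{P^*(\operatorname{per}=1)}. \tag{12}
$$

Relabel so that the planted permutation is the identity. The other entries form a random digraph, and the permanent is 1 exactly when this digraph is acyclic. There are at most $p^l/l$ possible cycles of length $l$. Harris's inequality for decreasing events gives

$$
P^*(\operatorname{per}=1)\ge\prod_{l=2}^p(1-p^{-l})^{p^l/l}\ge\exp\Big(-2\sum_{l=2}^p\frac1l\Big)\ge p^{-2}.
$$

Contracting the planted edges shows that, under $P^*$, the mask has as a minor an Erdős–Rényi graph on $p$ vertices with edge probability $2/p-1/p^2$. Its mean degree exceeds a constant greater than one, so its treewidth is at least $c'p$ with probability tending to one, for some $c'>0$ (Lee, Lee and Oum, 2012).

Changing the edges at one vertex changes treewidth by at most one. Azuma's inequality then shows that the treewidth is below $c'p/2$ with probability $e^{-\Omega(p)}$. Taking minors cannot increase treewidth, and (12) costs only a factor $p^2$. This proves part 2.

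Finally, $1/\operatorname{per}$ is decreasing and the number of entries is increasing. So (12) and Harris's inequality give $\mathbb E\sum m_{ij}\le\mathbb E^*\sum m_{ij}=2p-1$, as stated in Section 3. ∎

## Appendix F: An Elementary Superlinear Bound

Linear cost can be ruled out without the pricing theorem, by a dimension count in the style of Shoup and Smolensky (1997).

**Lemma 4.** *If $n\ge3$ and $\varphi_1,\dots,\varphi_p$ are linearly independent over $\mathbb Q$, then $L(\theta,n)=\Omega(p^{3/2})$ for every $D$ and almost every $A$.*

*Proof.* Take $d=3$, and give the three positions disjoint groups of $q=\lfloor p/3\rfloor$ processes. Then

$$
\Theta_H=\sum_{i,j,l}a_{ij}b_{jl}c_{li}\,x_iy_jz_l,
$$

where $a,b,c$ are three off-diagonal blocks of $H$. By Lemmas 1 and 2, this tensor has rank at most $r=18L$ if a correct program of cost at most $L\ge1$ exists.

The triples $(a,b,c)$ giving rank at most $r$ form a semialgebraic set. If it has empty interior, it lies in a proper algebraic set. Its preimage in $A$ is then null, because $H(A)$ covers an open set. It remains to show that a nonempty interior forces $r=\Omega(q^{3/2})$.

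By semialgebraic selection, a decomposition into $r$ products of linear forms can be chosen differentiably on some open set. Differentiate it in $a_{ij}$ at a point of that set. Each form $x_iy_jt_{ij}$, with $t_{ij}=\sum_lb_{jl}c_{li}z_l$, is then a combination of $3r$ fixed quadratic forms with linear coefficients.

Let $m=\lfloor\sqrt q\rfloor$. At a generic point, for all $I,J$ of size $m$, the $m^2$ forms $t_{ij}$ with $i\in I$ and $j\in J$ are linearly independent. Indeed, for given $I,J$ they can be specialized to distinct variables. The products $\prod_{i\in I}x_iy_{\sigma(i)}t_{i\sigma(i)}$, over all $I,J$ and bijections $\sigma:I\to J$, are therefore linearly independent. Counting dimensions,

$$
\binom qm^2m!\le\binom{3q+m-1}m\binom{3r+m-1}m .
$$

Since $(m!)^{1/m}\ge m/3$, this gives $(q-m)^2m/3\le(3q+m)(3r+m)$. Hence $r=\Omega(q^{3/2})$. ∎
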